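# Closed-Form Training Dynamics of `word2vec` Without the Taylor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory describes word embeddings through a quadratic surrogate for the `word2vec` loss. Its agreement with `word2vec` has been an empirical observation, and Taylor's theorem cannot explain it, because trained inner products are not small. We solve the training dynamics of the true logistic loss. We work in the limit of large embedding dimension, for corpora whose words have many latent features drawn from any distribution with a Poincaré inequality. From small random initialization, gradient flow with tied weights learns the eigendirections of an explicit co-occurrence matrix in decreasing order and reaches the global minimum. The nonlinearity multiplies all learned modes by a common gain, which can be arbitrarily large. Unequal pair weights also change the speed of learning. One scalar logistic regression determines both effects. We also identify all near-minimizers when word and context vectors are separate. Finally, we construct a corpus on which the learned features are asymptotically orthogonal to the leading eigenvectors of the PMI matrix.

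## 1 Introduction

A theory of representation learning should predict, from the data, which features an algorithm learns and when it learns them. `word2vec` (Mikolov et al., 2013) is a natural test case. Without a rank constraint, its optimal inner products equal the pointwise mutual information (PMI) of the corpus (Levy and Goldberg, 2014). In practice the constraint always binds, so the question is which low-rank matrix is learned.

Karkada et al. (2025) answered this question for a surrogate, the quadratic word embedding model (QWEM). They expand the loss to second order in the inner products and choose the hyperparameters so that all word pairs have equal weight. The resulting model learns the top eigenvectors of a matrix $M^\star$ in order. Their experiments show that `word2vec` behaves in nearly the same way, and that it resembles factorizations of PMI much less. Both simplifications are justified there by experiment. Here we remove them.

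**Contributions.** Under a high-dimensional model of the corpus, we give a closed form for the trajectory of `word2vec`, valid uniformly over all times (Theorem 1). It holds with or without equal pair weights, and it requires neither small inner products, Gaussian features, nor a spectral gap. The main step is to prove that the nonlinear flow stays close to a QWEM flow with two time-dependent coefficients (Proposition 2). We characterize the near-minimizers for tied and untied weights (Theorem 3). We then show that the embeddings are linear in the latent features (Corollary 4), and that factorizing PMI can select entirely different features (Proposition 5).

**Relation to previous work.** The closest work is Karkada et al. (2025), which assumes nothing about the corpus but approximates the algorithm. We make the opposite trade. Jaffe et al. (2020) obtain a spectral approximation of the softmax objective for small vectors and ask what the nonlinearity contributes. Landgraf and Bellay (2017) identify `word2vec` with weighted logistic PCA, and Freyaldenhoven (2026) studies its unconstrained optimum in topic models. Several theories of embedding geometry take spectral embeddings as their starting point (Korchinski et al., 2025; Karkada et al., 2026; Nava and Wyart, 2026).

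Exact dynamics are known for the square loss (Yan et al., 1994; Fukumizu, 1998; Saxe et al., 2014). Martin et al. (2026) treat extensive rank and find a continuous spectral front like the one below. For general convex losses, Li et al. (2021) relate small initialization to a greedy algorithm, whose iterates have no closed form. Torralba and Weiss (2026) simplify InfoNCE by assuming that the representation is Gaussian. We make no assumption on the trained representation. To our knowledge, no earlier work solves the rank-constrained `word2vec` dynamics at extensive rank with inner products of order one.

We borrow several ideas. For a single regression with Gaussian covariates, a nonlinear link only rescales the least-squares solution (Brillinger, 1982; Li and Duan, 1989). Inner-product kernels linearize in high dimension (El Karoui, 2010; Cheng and Singer, 2013). Iterating the Poincaré inequality yields Gaussian approximations (Chatterjee, 2009). Our corpus model is in the spirit of Arora et al. (2016) and Korchinski et al. (2025). The new difficulty is that the covariates of each word's regression are the other embeddings, which are themselves being trained.

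## 2 Preliminaries

**Notation.** The vocabulary $\{1,\dots,V\}$ carries the uniform probability measure, and $\|\varphi\|_p$ is the $L^p$ norm of a vector. A $V\times V$ matrix acts by $(X\varphi)_i=V^{-1}\sum_jX_{ij}\varphi_j$. Products, traces and eigenvalues refer to this action. A $V\times d$ matrix maps Euclidean $\mathbb R^d$ to $L^2$, and $\dagger$ is the adjoint.

We write $\|X\|$ for the operator norm and $\|X\|_{2\to4}$ for the norm from $L^2$ to $L^4$. The Hilbert–Schmidt norm is $\|X\|_2$, with inner product $\langle\cdot,\cdot\rangle$. For a $V\times V$ matrix, $\|X\|_2$ is the root mean square entry and $\|X\|_1$ is the mean absolute entry. The matrix $\varphi\otimes\varphi'$ has entries $\varphi_i\varphi'_j$. Scalar functions, added scalars and the product $\circ$ act entrywise. For $D\times D$ matrices we use the usual Frobenius and nuclear norms $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $c,C>0$ do not depend on the dimensions.

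**Primer on `word2vec`.** Let $P_{ij}$ and $P_i$ be the co-occurrence and unigram probabilities, and let $\Psi^\pm_{ij}$ be the reweighting hyperparameters. They enter the loss only through $a^+_{ij}\propto\Psi^+_{ij}P_{ij}$ and $a^-_{ij}\propto\Psi^-_{ij}P_iP_j$. For a matrix $M$ of inner products, the loss of skip-gram with negative sampling is

$$\mathcal L(M)=\frac4{V^2}\sum_{i,j}\Big[a^+_{ij}\log(1+e^{-M_{ij}})+a^-_{ij}\log(1+e^{M_{ij}})\Big].$$

Define, entrywise,

$$G=a^++a^-,\qquad \mathrm{PMI}=\log\frac{a^+}{a^-},\qquad M^\star=\frac{2(a^+-a^-)}{a^++a^-}.$$

Put $\Phi(m)=4\log\cosh(m/2)$ and $f(m)=\Phi'(m)=2\tanh(m/2)$. Then

$$\mathcal L(M)-\mathcal L(0)=\langle G,\Phi(M)\rangle-\langle G\circ M^\star,M\rangle .$$

With tied weights, $M=WW^\dagger$ has entries $w_i\cdot w_j$, where $w_i\in\mathbb R^d$. Gradient flow is

$$\dot W=\tfrac12R(M)W,\qquad R(M)=G\circ\big(M^\star-f(M)\big).\tag{1}$$

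Along the flow, $\dot{\mathcal L}=-\|R(M)W\|_2^2$. The QWEM replaces $f(m)$ by $m$ and takes $G\equiv1$.

**Setup.** Each word has $D$ latent features. We let $D\to\infty$ and write $\varepsilon=D^{-1/2}$.

**Assumption 1.**

1. *Features.* The rows $u_i\in\mathbb R^D$ of $U$ are independent draws from a law $\mu$ with mean zero and identity covariance. This law satisfies the Poincaré inequality $\operatorname{Var}_\mu\eta\le C_P\,\mathbb E_\mu|\nabla\eta|^2$.
2. *Strengths.* The matrix $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_D)$ satisfies $\lambda_k=\varepsilon\,(s(k/D)+o(1))$ uniformly in $k$. The profile $s:[0,1]\to(0,\infty)$ is continuous and strictly decreasing.
3. *Sizes.* We have $d\le D$, $d/D\to\delta\in(0,1]$ and $V\ge D^{C_0}$.
4. *Initialization.* The entries of $W(0)$ are independent $\mathcal N(0,\sigma^2)$, independent of the corpus. With $T=\log(1/\sigma^2)$, we have $T/\log V\to\infty$ and $K:=TC_P\le D^{c_0}$.

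Here $C_0$ is a large absolute constant and $c_0$ a small one. We write $X\prec Y$ if $X\le CK^nY$ for an absolute constant $n$.

The features may be uniform on a sphere, or independent binary attributes blurred by a fixed amount of Gaussian noise. They may also follow any isotropic log-concave law, since then $C_P\le C\log D$ (Klartag, 2023).

The similarity matrix is $Z=U\Lambda U^\dagger$, with entries $z_{ij}=u_i^\top\Lambda u_j$ of order one. Let $\Lambda_r$ keep the first $r$ entries of $\Lambda$, and put

$$Z_x=U\Lambda_{\lfloor xD\rfloor}U^\dagger,\qquad \rho(x)=\int_0^xs^2 .$$

We assume that one of two settings holds with probability tending to one.

**Setting A (equal pair weights).** We have $G\equiv1$, $|M^\star_{ij}|\le2-c$, and

$$M^\star_{ij}=-\beta_D+\xi_i+\xi_j+z_{ij}+E_{ij}.$$

Here $\beta_D\to\beta_0>0$, $\|\xi\|_4\le K^{10}\varepsilon$, and $E$ is symmetric with $\|E\|_{2\to4}\le K^{10}\varepsilon^2$. We put $\gamma\equiv1$ and $\alpha_0=1$.

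**Setting B (word-level reweighting only).** We have $a^+_{ij}=a(z_{ij})$ and $a^-_{ij}=\nu$. The fixed function $a\ge c$ is bounded, nondecreasing and nonconstant, with three bounded derivatives. For $z\sim\mathcal N(0,\rho(1))$ we require $\mathbb Ea(z)<\nu$. We put $\gamma=a+\nu$, $\alpha_0=2\mathbb Ea'(z)$ and $\beta_0=2(\nu-\mathbb Ea(z))$.

Setting A uses the reweighting of Karkada et al. (2025). By Lemmas 6–8, it includes $M^\star_{ij}=h(u_i^\top Cu_j)$ for every $C$ with a profile as above and every $h$ with three bounded derivatives, $|h|\le 2-c$, and $\mathbb Eh<0<\mathbb Eh'$ in the Gaussian limit. Setting B arises when $P_{ij}\propto n_in_j\,a(z_{ij})$, subsampling removes the word frequencies, and negative samples outweigh positive ones. In both settings $G_{ij}=\gamma(z_{ij})$.

## 3 Solving the Logistic Loss

### 3.1 A scalar regression determines the whole trajectory.

Let $z_x\sim\mathcal N(0,\rho(x))$, and let $z$ be $z_x$ plus an independent $\mathcal N(0,\rho(1)-\rho(x))$ variable. Define

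$$F_x(b,g)=\mathbb E\big[\gamma(z)\Phi(b+gz_x)\big]+\beta_0b-\alpha_0\rho(x)g .$$

This is the loss of a logistic regression with one covariate, intercept $b$ and slope $g$. For $x>0$ it is strictly convex and coercive (Appendix A.2). Define the *gain*, the *speed* and the *learning time* by

$$g(x)=\arg\min_gF_x(0,g),\qquad \bar\alpha(x)=\alpha_0-\mathbb E\big[\gamma'(z)f(g(x)z_x)\big],$$

$$\tau(x)=\frac1{\alpha_0s(0)}+\int_0^x\frac{d(1/s)}{\bar\alpha}.$$

Let $x(\tau)$ be the inverse of $\tau(x)$, extended by $0$ before $\tau(0)$ and by $\delta$ after $\tau(\delta)$. We set $g(0)Z_0=0$ and $\bar\alpha(0)=\alpha_0$.

**Theorem 1 (Training dynamics of `word2vec`).** *Under Assumption 1 and either setting, the flow (1) satisfies*

$$\sup_{\tau\ge0}\ \Big\|M\big(\tau T\sqrt D\big)-g(x(\tau))\,Z_{x(\tau)}\Big\|_1\longrightarrow0\quad\text{in probability.}$$

*On bounded intervals of $\tau$ the convergence also holds in $\|\cdot\|_2$. For each $x$, the matrix $\alpha_0Z_x$ differs by $o(1)$ in $\|\cdot\|_2$ from the truncation of $G\circ M^\star$ to its $\lfloor xD\rfloor$ largest eigenvalues.*

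*Proof.* See Appendix D.

In Setting A we have $\bar\alpha\equiv1$, so the front reaches mode $k$ at time $\lambda_k^{-1}\log(1/\sigma^2)$. Thus `word2vec` learns the same features as the QWEM, at the same times. The gain solves

$$g\cdot\mathbb E\operatorname{sech}^2\!\Big(\tfrac12g\sqrt{\rho(x)}\,N\Big)=1,\qquad N\sim\mathcal N(0,1).\tag{2}$$

For small $\rho$ this gives $g=1+\rho/4+O(\rho^2)$, while the QWEM has $g=1$. Gaussian integration by parts turns (2) into $\mathbb E[Nf(g\sqrt\rho N)]=\sqrt\rho$. Hence $g$ increases with $\rho$ and diverges as $\rho\uparrow8/\pi$. This limit is approached when $\delta=1$ and the link $h$ is close to $2\operatorname{sign}$.

The Taylor approximation can therefore be wrong in scale by an arbitrarily large factor while predicting the features and times correctly. Equation (2) also predicts an effect that the QWEM lacks: modes that are already learned keep growing, all by the same factor, as later modes arrive.

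### 3.2 `word2vec` follows a QWEM with two moving coefficients.

Let $P$ be the orthogonal projector onto the span of the features.

**Proposition 2 (Reduction).** *Fix $\tau_{\max}$. With probability tending to one, for all $t\le\tau_{\max}T/\varepsilon$,*

$$R(M(t))=\alpha(t)Z-\kappa(t)M(t)-\psi(t)\otimes\psi(t)+E(t),\qquad\|E(t)\|\prec\varepsilon^{9/8}.\tag{3}$$

*The scalars $\alpha,\kappa\in[c,C]$ are continuous in $t$. Moreover $\|\psi\|_2\le C$, $\|P\psi\|_2\prec\varepsilon$, $\|M\|\le C\varepsilon$ and $\|M-PMP\|_2\prec\varepsilon$.*

*Proof.* See Appendix B.

The first two terms of (3) have operator norm at most of order $\varepsilon$ and form a QWEM residual. The third damps the mean embedding. Training amplifies the initial weights by a factor of about $1/\sigma$, so a direct Grönwall comparison with the QWEM would be useless. We instead use convexity twice: once for the whole loss, and once for each word's own regression.

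### 3.3 Every near-minimizer is spectral, with or without tied weights.

With separate word and context vectors, $M$ ranges over all matrices of rank at most $d$. With tied weights it must also be positive semidefinite. Let $(b^\circ,g^\circ)$ minimize $F_\delta$ over $\mathbb R^2$.

**Theorem 3 (Global minima).** *Under Assumption 1 and either setting, let $(b,g)=(0,g(\delta))$ for tied weights and $(b,g)=(b^\circ,g^\circ)$ for untied weights. Then, in probability,*

$$\inf\mathcal L-\mathcal L(0)\to F_\delta(b,g),$$

*and every admissible sequence with $\mathcal L(M)\le\inf\mathcal L+o(1)$ satisfies*

$$\|M-b-gZ_\delta\|_1\to0 .$$

*Proof.* See Appendix C.

No bound on the norms of the embeddings is assumed. Theorems 1 and 3 together show that gradient flow solves the nonconvex tied problem, up to $o(1)$. Untying the weights adds an intercept and changes the gain, but the features stay the same.

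## 4 What the Embeddings Encode

**The embeddings are linear in the latent features.** Both the corpus statistics and the loss are nonlinear. Nevertheless each learned feature occupies a single direction in embedding space, which is the structure that vector-addition analogies use.

**Corollary 4.** *Fix $\tau>\tau(0)$, and put $x=x(\tau)$ and $r=\min(\lfloor xD\rfloor,d)$. At time $\tau T\sqrt D$ there are orthonormal vectors $o_1,\dots,o_r\in\mathbb R^d$ such that, in probability,*

$$\sum_i\Big|w_i-\sum_{k\le r}\sqrt{g(x)\lambda_k}\,u_{ik}\,o_k\Big|^2=o\Big(\sum_i|w_i|^2\Big).$$

*Proof.* Let $\bar M=g(x)U\Lambda_rU^\dagger$. After the best rotation, the squared distance between $V\times d$ factors of $M$ and $\bar M$ is at most $\|M^{1/2}-\bar M^{1/2}\|_2^2$, with operator square roots. By the Powers–Størmer inequality, this is at most the nuclear norm of $M-\bar M$. That norm is at most $\sqrt{2D}\,\|M-\bar M\|_2=o(\sqrt D)$, whereas $\operatorname{tr}\bar M\ge c\sqrt D$. ∎

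**PMI can select the wrong features.** PMI is the unconstrained optimum, but it need not indicate what is learned under the rank constraint.

**Proposition 5.** *There are corpora satisfying Assumption 1 and Setting A, with $d=D/2$ and bounded PMI, for which the top $d$ eigenspace of PMI is asymptotically orthogonal to the range of $Z_\delta$.*

*Proof.* See Appendix E.

In the construction, a small fraction of pairs have very negative PMI. These pairs dominate a least-squares fit, but they exert only a bounded force in (1). Karkada et al. (2025) propose this mechanism to explain their comparison with PMI.

## 5 FAQ

**Why does the quadratic model work when inner products are large?** The flow uses $R(M)$ only as an operator acting on $W$. Apart from terms along the constant vector, the nonlinear part of $f(M)$ has large entries but a much smaller operator norm than the linear part. The slope that survives is the average $\mathbb Ef'$, in place of the Taylor coefficient $f'(0)$. In Setting A, the gain is its reciprocal.

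**Does Setting A assume that the target is nearly low rank?** No. The remainder $E$ may have full rank and entries of order one, and it may carry most of $\|M^\star\|_2^2$. The assumption is that its energy is spread over many weak directions.

**Limitations.** Our corpus model excludes isolated clusters of words and individually dominant topics, both of which occur in real text. The vocabulary must be polynomially larger than $D$, and $\sigma$ must be smaller than any power of $1/V$ but at least $e^{-D^{c_0}}$. Theorem 1 locates the learning front to within $o(D)$ modes, so it does not resolve single steps. We treat population gradient flow, and for untied weights we determine the minimizers but not the trajectory.

## Appendix A. Linearization

We take $c_0$ so small that every factor $K^n$ below is negligible against every positive power of $D$ with which it is compared.

### A.1 Kernels of the latent features

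We use three consequences of isotropy and the Poincaré inequality. Norms here are taken under $\mu$.

- **(P1)** For scalar or vector-valued Lipschitz $\eta$, we have $\|\eta-\mathbb E\eta\|_4\le\sqrt{5C_P}\,\|\nabla\eta\|_4$. Indeed, with $\eta_0=|\eta-\mathbb E\eta|$, we have $\operatorname{Var}(\eta_0^2)\le4C_P\|\eta_0\|_4^2\|\nabla\eta\|_4^2$ and $(\mathbb E\eta_0^2)^2\le C_P\|\eta_0\|_4^2\|\nabla\eta\|_4^2$. In particular $\|\theta\cdot u\|_4\prec|\theta|$.
- **(P2)** $|\mathbb E[u\varphi]|\le\|\varphi\|_2$, by Bessel's inequality.
- **(P3)** $\|\mathbb E[(uu^\top-I)\varphi]\|_F\prec\|\varphi\|_2$. This is dual to $\operatorname{Var}(u^\top Bu)\le4C_P\|B\|_F^2$.

**Lemma 6 (Kernel expansion).** *Let $h$ be a bounded function of a fixed number of variables, with three bounded derivatives. Let $\|A_l\|\prec\varepsilon$, and put $H(u,u')=h\big((u^\top A_lu')_l\big)$. Then*

$$H(u,u')=\mathbb Eh+\xi(u)+\xi'(u')+\sum_l(\mathbb E\partial_lh)\,u^\top A_lu'+E(u,u'),$$

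*where $\|\xi\|_4,\|\xi'\|_4\prec\varepsilon$ and $\|E\|_{2\to4}\prec\varepsilon^2$. If all $A_l$ are symmetric, then $\xi'=\xi$ and $E$ is symmetric.*

*Proof.* Let $H_l$ and $H_{lk}$ be the kernels built from the partial derivatives of $h$. For $\|\varphi\|_2=1$ put $\eta=H\varphi$. Then

$$\nabla\eta(u)=\sum_lA_l\,\mathbb E_{u'}\big[u'H_l(u,u')\varphi(u')\big].$$

By (P2), $|\nabla\eta|\prec\varepsilon$, so (P1) gives $\|\eta-\mathbb E\eta\|_4\prec\varepsilon$. Taking $\varphi=1$ bounds $\xi:=H1-\mathbb Eh$. Transposing bounds $\xi':=H^\dagger1-\mathbb Eh$. With these definitions $E1=0$.

Now let $\varphi\perp1$. Then $\mathbb E\eta=\langle\xi',\varphi\rangle$, so $\|H\varphi\|_4\prec\varepsilon$. The same argument gives $\|H_{lk}\varphi\|_4\prec\varepsilon$. Next,

$$\nabla^2\eta(u)=\sum_{l,k}A_l\Big(\mathbb E_{u'}\big[(u'u'^\top-I)H_{lk}(u,u')\varphi(u')\big]+(H_{lk}\varphi)(u)\,I\Big)A_k^\top .$$

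By (P3), the Frobenius norm of this matrix has $L^4$ norm $\prec\varepsilon^2(1+\sqrt D\,\varepsilon)\prec\varepsilon^2$. Two applications of (P1) give

$$\|\eta-\mathbb E\eta-u\cdot\mathbb E\nabla\eta\|_4\prec\varepsilon^2 .$$

Finally, let $\xi'_l=H_l^\dagger1-\mathbb E\partial_lh$, so that $\|\xi_l'\|_4\prec\varepsilon$. Then

$$\mathbb E\nabla\eta=\sum_l(\mathbb E\partial_lh)A_l\,\mathbb E[u\varphi]+\sum_lA_l\,\mathbb E[u\varphi\xi_l'].$$

The last sum is $\prec\varepsilon^2$ by Hölder's inequality and (P1). Hence $\|E\varphi\|_4\prec\varepsilon^2$. ∎

For a $D\times D$ matrix $A$, write $M_A=UAU^\dagger$, $p=\langle A,\Lambda\rangle$ and $q=\|A\|_F^2$.

**Lemma 7 (Gaussian limit).** *Let $u,u'$ be independent draws from $\mu$, and let $(z,m)=(u^\top\Lambda u',u^\top Au')$. Its covariance is $\Sigma=\begin{pmatrix}\|\Lambda\|_F^2&p\\p&q\end{pmatrix}$. Uniformly over $\|A\|\le K\varepsilon$ and bounded $\omega$, its characteristic function satisfies*

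$$\big|\chi(\omega)-e^{-\omega^\top\Sigma\omega/2}\big|\prec\varepsilon .$$

*Proof.* Apply Lemma 6 to the real and imaginary parts of $e^{i\omega\cdot(z,m)}$. Multiply the expansion by $z$ or $m$ and take expectations. The first three terms vanish because $\mathbb Eu=0$. The remainder contributes at most $\|E\|(\|A\|_*+\|\Lambda\|_*)\prec\varepsilon$. Thus $|\nabla\chi+\Sigma\omega\chi|\prec\varepsilon$. Integrate along the ray from $0$ to $\omega$, using $\Sigma\succeq0$. ∎

When $q$ is bounded, second moments are bounded too. Expectations of continuous functions of linear growth are then within $o(1)$ of their Gaussian values.

**Lemma 8 (Finite vocabulary).** *Fix finitely many functions $h$ as in Lemma 6. With probability tending to one, the following hold simultaneously for all $\|A_l\|\le K\varepsilon$ and all shifts of the arguments of $h$ by at most $K$.*

1. *The bounds of Lemma 6 hold for the matrices $H(u_i,u_j)$ in the vocabulary norms.*
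2. *Averages over word pairs are within $o(1)$ of their expectations. This also holds for functions whose values and local Lipschitz constants grow polynomially.*
3. *We have $\max_i|u_i|\prec\sqrt D$ and $\|U\|_{2\to4}\prec1$. For $\varphi\perp1$, we have $\|V^{-1}\sum_i\varphi_iu_iu_i^\top\|_F\prec\|\varphi\|_2$.*

*Proof.* The Poincaré inequality gives $\Pr(|u|>\sqrt D+t\sqrt{C_P})\le Ce^{-ct}$ (Gromov and Milman, 1983). Since $\log V\le K$, this bounds $\max_i|u_i|$. It also lets us condition on $|u_i|\le D$ for all $i$, which changes the expectations below by less than any power of $1/D$.

All quantities below are now bounded by $D^C$ and are $D^C$-Lipschitz in the parameters, with $C$ absolute. We apply Hoeffding's inequality in Hilbert space (Pinelis, 1994) on a parameter net of log-cardinality $O(D^2\log D)$. For large $C_0$, every average over one word index is then within $D^{-20}$ of its expectation. This remains true when up to two other sampled words are held fixed, by a union bound over those words. Terms with a repeated index contribute at most $D^C/V$. This proves item 2 and the bounds on $\xi$ and $\xi'$. Applied to the moments of $u$ up to order four, it proves item 3 from (P1) and (P3).

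It remains to bound the sampled remainder $\hat E$. Let $k_u=E(u,\cdot)\in L^2(\mu)$, and define $(\mathcal K\varphi)_i=\langle k_{u_i},\varphi\rangle$. Concentration of the average of $k_{u_i}^{\otimes4}$ gives

$$\|\mathcal K\|_{2\to4}^4\le\|E\|_{2\to4}^4+D^{-20}.$$

The entries of $\hat E\hat E^\dagger$ are within $D^{-20}$ of those of $\mathcal K\mathcal K^\dagger$. Now use $\|X\|_{2\to4}^2=\|XX^\dagger\|_{4/3\to4}$ and the fact that the $4/3\to4$ norm is at most the largest absolute entry. ∎

We work on this event from now on. Centering and whitening the sample moves each $u_i$ by at most $D^{-10}$, and the resulting entrywise changes can be absorbed into the remainders. So we may assume

$$U^\dagger1=0,\qquad U^\dagger U=I,\qquad P=UU^\dagger,\qquad\|P\|_{2\to4}\prec1 .$$

Let $I_r$ be the projector onto the first $r$ coordinates, and put $P_r=UI_rU^\dagger$.

### A.2 The loss on the feature space

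Since $c\le a^\pm_{ij}\le C$, the loss of each pair is $C$-Lipschitz and at least $c|M_{ij}|$. We will also use

$$\|A\|\le K\varepsilon\ \text{ and }\ \|M_A\|_1\le C\quad\Longrightarrow\quad\|A\|_F\le C'.\tag{4}$$

To see this, take $\omega=1/(2C)$. The mean of $\cos(\omega M_A)$ is at least $1/2$. By Lemmas 7 and 8, it equals $e^{-\omega^2q/2}+o(1)$.

For the rest of this subsection let $\|A\|\le K\varepsilon$ and $|b|+q\le C$. Let $(z,m)$ now be centered Gaussian, with variances $\rho(1)$ and $q$ and covariance $p$. In both settings,

$$R(0)=G\circ M^\star=-(\beta_0+o(1))+\xi\otimes1+1\otimes\xi+(\alpha_0+o(1))Z+E,\tag{5}$$

with the bounds of Lemma 6. Therefore

$$\mathcal L(b+M_A)-\mathcal L(0)=F(b,p,q)+o(1),\qquad F(b,p,q):=\mathbb E[\gamma(z)\Phi(b+m)]+\beta_0b-\alpha_0p .$$

Note that $F_x(b,g)=F(b,g\rho(x),g^2\rho(x))$. Expanding $\gamma(z)f(b+m)$ gives

$$R(b+M_A)=-\beta+\xi\otimes1+1\otimes\xi'+U(\alpha\Lambda-\kappa A)U^\dagger+E,\tag{6}$$

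again with the bounds of Lemma 6. The coefficients are continuous in $(b,A)$. Up to $o(1)$, they equal

$$\alpha=\alpha_0-\mathbb E[\gamma'(z)f(b+m)],\qquad\kappa=\mathbb E[\gamma(z)f'(b+m)],\qquad\beta=\beta_0+\mathbb E[\gamma(z)f(b+m)].$$

By Gaussian integration by parts, these three values are $-\partial_pF$, $2\partial_qF$ and $\partial_bF$.

We have $\alpha,\kappa\in[c,C]$. For $\alpha$ in Setting B, this follows from $\alpha=\mathbb E[a'(z)(2-f(b+m))]$. If $b=0$ and $p\ge0$, then also $\beta\in[c,C]$. Indeed, $\mathbb E[\gamma(z)f(m)]$ vanishes at $p=0$, and its $p$-derivative is $\mathbb E[\gamma'(z)f'(m)]\ge0$.

The lower bound on the pair losses gives $F_x(b,g)\ge c\,\mathbb E|b+gz_x|-C$, so $F_x$ is coercive. It is strictly convex because $\Phi$ is. Since $\partial_gF_x=\rho(x)(\kappa g-\alpha)$, the optimal slopes lie in $[c,C]$. Hence $g$ is continuous on $(0,1]$, and $\bar\alpha$ is continuous and positive on $[0,1]$. Since $\partial_bF_x(0,g)>0$ for $g\ge0$, the minimizer of $F_x$ over $b\ge0$ is $(0,g(x))$.

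**Lemma 9 (Spectrum of the target).** *For $k\le D$, the $k$th largest eigenvalue of $R(0)$ is $\alpha_0\lambda_k+o(\varepsilon)$. For fixed $x'<x$, every unit vector in its top $\lfloor x'D\rfloor$ eigenspace is within $o(1)$ of the range of $P_{\lfloor xD\rfloor}$. The last assertion of Theorem 1 holds.*

*Proof.* Complete the square in (5), using

$$-\beta+\xi\otimes1+1\otimes\xi=-\psi\otimes\psi+\beta^{-1}\xi\otimes\xi,\qquad\psi=\sqrt\beta\,1-\xi/\sqrt\beta.\tag{7}$$

A rotation $O$ with $\|O-I\|\prec\varepsilon$ takes $1$ to $\psi/\|\psi\|_2$. Then $OZO^\dagger\psi=0$, and $R(0)$ is within $o(\varepsilon)$ of $\alpha_0OZO^\dagger-\psi\otimes\psi$ in operator norm. Weyl's inequality and the Davis–Kahan theorem give the first two claims.

Let $\Pi$ be the top $\lfloor xD\rfloor$ eigenprojector of $R(0)$. Letting $x'\uparrow x$ gives $\|\Pi-P_{\lfloor xD\rfloor}\|_2=o(\sqrt D)$, and Davis–Kahan gives $\|\Pi\psi\|_2=o(1)$. Since $\|Z\|\le C\varepsilon$, it follows that $\|\Pi R(0)\Pi-\alpha_0Z_x\|_2=o(1)$. ∎

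**Lemma 10 (Rigidity).** *Fix $x>0$, and let $\mathcal I$ be $[0,\infty)$ or $\mathbb R$. Let $(b_*,g_*)$ minimize $F_x$ over $b\in\mathcal I$. Suppose that $b\in\mathcal I$, $\|A\|\le K\varepsilon$, $|b|+q\le C$ and $\operatorname{rank}A\le(x+o(1))D$. Then*

$$\mathcal L(b+M_A)-\mathcal L(0)\ge F_x(b_*,g_*)-o(1).$$

*If equality holds up to $o(1)$, then $b\to b_*$ and $\|A-g_*\Lambda_{\lfloor xD\rfloor}\|_F\to0$.*

*Proof.* Pass to a subsequence along which $b$, $p$ and $q$ converge. Let $r=\lfloor xD\rfloor$, and let $\Pi$ be a projector of rank $r+o(D)$ with $\Pi A=A$. Then

$$p\le\sqrt{q\operatorname{tr}(\Pi\Lambda^2)},\qquad\operatorname{tr}(\Pi\Lambda^2)\le\rho(x)+o(1).$$

Put $g=\sqrt{q/\rho(x)}$. Since $F$ is strictly decreasing in $p$, the limits satisfy $F(b,p,q)\ge F_x(b,g)\ge F_x(b_*,g_*)$.

Equality forces $(b,g)=(b_*,g_*)$, $p=g_*\rho(x)$ and $\operatorname{tr}(\Pi\Lambda^2)\to\rho(x)$. Hence

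$$\sum_k(I_r-\Pi)_{kk}(\lambda_k^2-\lambda_r^2)=o(1).$$

Every term is nonnegative and $s$ is strictly decreasing, so $\|\Pi-I_r\|_F^2=\sum_k|(I_r-\Pi)_{kk}|=o(D)$. It follows that $\langle A,\Lambda-\Lambda_r\rangle=\langle A,\Pi(I-I_r)\Lambda\rangle=o(1)$. Thus $\|A-g_*\Lambda_r\|_F^2\to q-2g_*p+g_*^2\rho(x)=0$. ∎

## Appendix B. Proof of Proposition 2

Write $W_0=PW$, $\Delta=W-W_0$ and $A=U^\dagger MU\succeq0$, so that $M_A=W_0W_0^\dagger$. With probability tending to one, $\max_i|w_i(0)|\le\varepsilon^2$. We work up to the first time $t\le\tau_{\max}T/\varepsilon$ at which one of the bounds

$$\|M\|\le K\varepsilon,\qquad\|\Delta\|^2\le\varepsilon^{9/8}\tag{8}$$

becomes an equality, and show that there is no such time. On this interval, $t\prec\varepsilon^{-1}$, $\|W\|\prec\varepsilon^{1/2}$ and $\|W\|_2\prec\varepsilon^{-1/2}$.

The loss decreases, so $\|M\|_1\le C$. Also $\|M-M_A\|_2\le2\|W\|\|\Delta\|_2\prec\varepsilon^{1/16}$. Hence (4) gives $\|A\|_F\le C$. So (6) applies with $b=0$, $\xi'=\xi$ and $\alpha,\beta,\kappa\in[c,C]$. Put

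$$Y=R(M_A)-R(M)=G\circ\big(f(M)-f(M_A)\big).$$

**Step 1: $\Delta$ is small on average.** We have

$$\frac d{dt}\|\Delta\|_2^2=\langle R(M_A)W,\Delta\rangle-\langle YW,\Delta\rangle .$$

Since $0\le f'\le1$, we have $\langle Y,M-M_A\rangle\ge c\|Y\|_2^2$. Also $\Delta W^\dagger+W\Delta^\dagger=M-M_A+\Delta\Delta^\dagger$, and $Y$ is symmetric. Therefore

$$-\langle YW,\Delta\rangle=-\tfrac12\langle Y,M-M_A+\Delta\Delta^\dagger\rangle\le C\|\Delta\Delta^\dagger\|_2^2\le C\varepsilon^{9/8}\|\Delta\|_2^2 .$$

For the other term, insert (6) and (7). The part in the feature space vanishes because $U^\dagger\Delta=0$. The rank-one part is

$$-\Delta^\dagger\psi\cdot(\Delta^\dagger\psi+W_0^\dagger\psi)\le\tfrac14|W_0^\dagger\psi|^2\prec\varepsilon^3 .$$

The remainder contributes $\prec\varepsilon^2\|W\|_2\|\Delta\|_2$. Altogether,

$$\frac d{dt}\|\Delta\|_2^2\prec\varepsilon^3+\varepsilon^{3/2}\|\Delta\|_2+\varepsilon^{9/8}\|\Delta\|_2^2 .$$

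Integrating gives

$$\|\Delta\|_2\prec\varepsilon^{1/2},\qquad\|M-M_A\|_2+\|Y\|_2\prec\varepsilon.\tag{9}$$

In particular $\|R(M)1+\beta1\|_2\prec\varepsilon$. So the mean embedding $\bar w=W^\dagger1$ obeys $|\dot{\bar w}+\beta\bar w/2|\prec\varepsilon^{3/2}$, and hence $|\bar w|\prec\varepsilon^{3/2}$.

**Step 2: $\Delta$ does not concentrate on a few words.** Split the rows as

$$\Delta_i''=\big(1-\varepsilon^{1/4}/|\Delta_i|\big)_+\Delta_i,\qquad\Delta'=\Delta-\Delta''.$$

Then $|\Delta_i'|\le\varepsilon^{1/4}$ and $\Delta''(0)=0$. By (9), $\Delta''$ is supported on a set $\mathcal B$ of words of measure $\prec\varepsilon^{1/2}$.

Let $\|X\|_{(4)}$ be the $L^4$ norm of the row lengths of $X$. Hölder's and Minkowski's inequalities give

$$\|1_{\mathcal B}X\|_2\prec\varepsilon^{1/8}\|X\|_{(4)},\qquad\|SX\|_{(4)}\le\|S\|_{2\to4}\|X\|_2.\tag{10}$$

The function $v\mapsto(|v|-\varepsilon^{1/4})_+^2$ is continuously differentiable, so

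$$\frac d{dt}\|\Delta''\|_2^2=\big\langle\Delta'',\ (I-P)R(M_A)W+PYW-YW\big\rangle .$$

By (6), the first term on the right is $(I-P)(-\beta\,1\otimes1+\xi\otimes1+1\otimes\xi+E)W$. By (9), (10) and the bound on $\bar w$, both it and $PYW$ have $\|\cdot\|_{(4)}\prec\varepsilon^{3/2}$.

For the last term write $Y=Y_1+Y_2$, where

$$Y_1=G\circ\big(f(WW^\dagger)-f(W_0W^\dagger)\big),\qquad Y_2=G\circ\big(f(W_0W^\dagger)-f(W_0W_0^\dagger)\big).$$

The entry $(Y_1)_{ij}$ has the sign of $\Delta_i\cdot w_j$, and $\Delta_i''$ is a nonnegative multiple of $\Delta_i$. Hence $\langle\Delta'',Y_1W\rangle\ge0$, and this term can be dropped. Entrywise, $|Y_2|\le C|PW\Delta^\dagger|$. So (10) gives

$$\|1_{\mathcal B}Y_2W\|_2\prec\varepsilon^{1/8}\|W\Delta^\dagger\|_2\|W\|\prec\varepsilon^{13/8}.$$

Thus $\frac d{dt}\|\Delta''\|_2^2\prec\varepsilon^{13/8}\|\Delta''\|_2$, and $\|\Delta''\|_2\prec\varepsilon^{5/8}$.

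**Step 3: the residual linearizes.** Put $X=\Delta'W_0^\dagger$ and $S=\Delta'\Delta'^\dagger$. By Steps 1 and 2,

$$\|M-M_A-(X+X^\dagger+S)\|_2\prec\varepsilon^{9/8}.$$

Row $i$ of $X$ is $PW\Delta_i'$, which has $L^4$ norm $\prec\varepsilon^{3/4}$. So $\|X\circ X\|_2\prec\varepsilon^{3/2}$. Also $\|S\circ S\|_2\le\varepsilon^{1/2}\|S\|_2\prec\varepsilon^{3/2}$.

Put $H=Y-\kappa(M-M_A)$ and $N=G\circ f'(M_A)-\kappa$. Taylor's theorem around $M_A$ gives

$$\|H-N\circ(X+X^\dagger+S)\|_2\prec\varepsilon^{9/8}.$$

By Lemmas 6 and 8,

$$N=\zeta\otimes1+1\otimes\zeta+UA'U^\dagger+E',\qquad\|\zeta\|_4,\|A'\|\prec\varepsilon,\quad\|E'\|\prec\varepsilon^2.$$

Since $S\succeq0$, Schur's inequality gives $\|N\circ S\|\le\|N\|\max_iS_{ii}\prec\varepsilon^{3/2}$.

For a unit vector $\varphi\perp1$, let $U_\varphi$ have rows $\varphi_ju_j$. Then

$$\|(N\circ X)\varphi\|_2\le\varepsilon^{1/4}\|W\|\,\|NU_\varphi\|_2 .$$

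The four parts of $N$ contribute to $\|NU_\varphi\|_2$ at most

$$\|\zeta\|_2,\qquad\|U\|_{2\to4}\|\zeta\|_4,\qquad\|A'\|\,\|U^\dagger U_\varphi\|_F,\qquad\|E'\|\max_j|u_j| .$$

Each is $\prec\varepsilon$ by Lemma 8. So, with $Q=I-1\otimes1$, we have $\|(N\circ X)Q\|\prec\varepsilon^{7/4}$. The same bound holds for its adjoint $Q(N\circ X^\dagger)$. We conclude that $\|QHQ\|\prec\varepsilon^{9/8}$.

By (9), $\|H\|\prec\varepsilon$. Hence $H=QHQ+\chi\otimes1+1\otimes\chi$ with $\|\chi\|_2\prec\varepsilon$. Substitute this into

$$R(M)=R(M_A)-\kappa(M-M_A)-H,$$

and apply (7) with $\xi-\chi$ in place of $\xi$. This gives (3) and the bounds on $\psi$.

**Step 4: the bounds (8) improve.** The largest eigenvalue of a smooth symmetric family is locally Lipschitz. For almost every time, its derivative is the quadratic form of the derivative of the family at a top unit eigenvector. Here $\dot M=(RM+MR)/2$. So (3) gives

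$$\frac d{dt}\|M\|\le\|M\|\,(C\varepsilon-c\|M\|),$$

and therefore $\|M\|\le C\varepsilon$.

Next let $e$ be a top unit eigenvector of $\Delta\Delta^\dagger=(I-P)M(I-P)$ with $Pe=0$. Then $Ze=0$, and

$$\frac d{dt}\|\Delta\|^2=\langle Re,Me\rangle=-\kappa\|Me\|_2^2+\langle Ee,Me\rangle-\langle\psi,e\rangle\langle\psi,Me\rangle .$$

The first two terms sum to at most $\|E\|^2/(4\kappa)\prec\varepsilon^{9/4}$. We have $Me=\|\Delta\|^2e+PMe$ and $\|PMe\|_2\le\|W\|\|\Delta\|$. So the last term is at most $\frac14\|P\psi\|_2^2\|W\|^2\prec\varepsilon^3$. Integrating gives $\|\Delta\|^2\prec\varepsilon^{5/4}$.

Since $K\to\infty$, both inequalities in (8) stay strict. ∎

## Appendix C. Proof of Theorem 3

The matrices $g(\delta)U\Lambda_dU^\dagger$ and $b^\circ+g^\circ U\Lambda_{d-1}U^\dagger$ give the upper bounds on $\inf\mathcal L$. Now let $M$ be admissible with $\mathcal L(M)\le C$, so that $\|M\|_1\le C$.

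**Step 1: remove exceptional words.** By Auerbach's lemma, the column space of $M$ has a basis $(e_k)$ with $\|e_k\|_1=1$ in which every coefficient of a vector $\varphi$ has absolute value at most $\|\varphi\|_1$. Call word $i$ good if $\sum_k|e_k(i)|\le D^{1.1}$ and both row $i$ and column $i$ of $M$ have $L^1$ norm at most $D^{0.1}$. By Markov's inequality, all but a fraction $CD^{-0.1}$ of the words are good.

Let $M'$ be $M$ with the other rows and columns set to zero. It is still admissible, and

$$\mathcal L(M)\ge\mathcal L(M')+c\|M-M'\|_1-o(1).$$

Each column of $M'$ has $L^1$ norm at most $D^{0.1}$ and $L^\infty$ norm at most $D^{1.2}$. Its $L^{4/3}$ norm is therefore at most $D^{3/8}$. Since $\operatorname{rank}M'\le D$, every remainder $E$ with the bound of Lemma 6 satisfies

$$|\langle E,M'\rangle|\le\sqrt D\,\|E^\dagger M'\|_2\le D^{7/8}\|E\|_{2\to4}=o(1).$$

The terms $\langle\xi\otimes1,M'\rangle$ and $\langle1\otimes\xi',M'\rangle$ are $\prec\varepsilon D^{0.1}$, so they are also $o(1)$.

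**Step 2: project onto the features.** Let $b$ be the mean entry of $M'$. It is bounded, and it is nonnegative in the tied case. Let $A'=U^\dagger M'U$, and obtain $A$ by capping the singular values of $A'$ at $K\varepsilon$. Then

$$\langle A,A'-A\rangle=K\varepsilon\|A'-A\|_* .$$

Put $\hat M=b+M_A$. The terms in $\xi$, $\xi'$ and $E$ also pair with $\hat M$ to give $o(1)$, and $M'-\hat M$ has mean zero. So any expansion with linear part $UBU^\dagger$ pairs with $M'-\hat M$ to give $\langle B,A'-A\rangle+o(1)$.

Apply this to $f(M_A)$, whose linear part is a positive multiple of $M_A$. We get $\langle f(M_A),\hat M\rangle\le\langle f(M_A),M'\rangle+o(1)\le C$. Since $mf(m)\ge|m|-C$, it follows that $\|M_A\|_1\le C$. By (4), $\|A\|_F\le C$.

We may therefore apply the same pairing to (6):

$$-\langle R(\hat M),M'-\hat M\rangle\ge(\kappa K\varepsilon-\alpha\lambda_1)\|A'-A\|_*-o(1)\ge-o(1).$$

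Let $\mathcal D=\mathcal L(M')-\mathcal L(\hat M)+\langle R(\hat M),M'-\hat M\rangle$, which is nonnegative by convexity. We have shown that

$$\mathcal L(M)\ge\mathcal L(\hat M)+\mathcal D+c\|M-M'\|_1-o(1).\tag{11}$$

Lemma 10 with $x=\delta$ now gives the lower bound on $\inf\mathcal L$.

**Step 3: near-minimizers.** Let $M$ be a near-minimizer. By (11), $\mathcal D\to0$ and $\|M-M'\|_1\to0$. By Lemma 10, $\hat M$ converges to the claimed matrix in $\|\cdot\|_2$. It remains to show that $\|M'-\hat M\|_1\to0$.

Fix $B\ge1$, and let $\Omega$ be the set of pairs with $|\hat M_{ij}|\le B$. A pair in $\Omega$ with $M'_{ij}-\hat M_{ij}=y$ contributes at least $c_B\min(y^2,|y|)$ to the average $\mathcal D$. Hence $\|(M'-\hat M)1_\Omega\|_1\to0$.

Outside $\Omega$, the loss of $\hat M$ is at most $C/B$, because $\|\hat M\|_2\le C$. The pair losses are Lipschitz and $\mathcal L(M')\le\mathcal L(\hat M)+o(1)$. So the loss of $M'$ outside $\Omega$ is at most $C/B+o(1)$. This gives $\|(M'-\hat M)1_{\Omega^c}\|_1\le C/B+o(1)$. Let $B\to\infty$. ∎

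## Appendix D. Proof of Theorem 1

Fix $\tau_{\max}>\tau(\delta)$ and work on the event of Proposition 2. All errors below are uniform over $t\le\tau_{\max}T/\varepsilon$. Define

$$\theta(t)=\frac\varepsilon T\int_0^t\alpha,\qquad\hat x(\theta)=\sup\{x\in[0,\delta]:\theta s(x)\ge1\},$$

with $\sup\emptyset=0$. The function $\hat x$ is continuous. Put $r(t)=\lfloor\hat x(\theta(t))D\rfloor$.

**Step 1: early alignment.** Let $t_0=\sqrt{T\log V}/\varepsilon$, so that $\log V\ll\varepsilon t_0\ll T$. With probability tending to one, $\|W(0)\|\le2\sigma$. By (3), $R(M)\preceq C\varepsilon I$, so $\|W(t)\|\le\sigma e^{o(T)}$ for $t\le t_0$. We also have $R(0)\preceq C\varepsilon I$ and $\|R(M)-R(0)\|\le C\sqrt D\,\|W\|^2$. Duhamel's formula, with the operator exponential, gives

$$\|W(t_0)-e^{R(0)t_0/2}W(0)\|\le\sigma^3e^{o(T)}.$$

Fix $0<x'<x''<x\le\delta$, and put $r=\lfloor xD\rfloor$. Project $W(0)$ onto the top $\lfloor x'D\rfloor$ eigenspace of $R(0)$. In orthonormal coordinates, the result is a $\lfloor x'D\rfloor\times d$ matrix of independent $\mathcal N(0,\sigma^2/V)$ entries. Its aspect ratio stays below one, so its least singular value exceeds $\sigma/\sqrt V$ with probability tending to one. Let $\mathcal S\subset\mathbb R^d$ be its row space.

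Take a unit vector $v\in\mathcal S$. By Lemma 9, the component of $e^{R(0)t_0/2}W(0)v$ outside the top $\lfloor x''D\rfloor$ eigenspace has relative size at most $2\sqrt Ve^{-c\varepsilon t_0}=o(1)$. Using Lemma 9 again,

$$\|W(t_0)v\|_2\ge\sigma e^{-o(T)},\qquad\|(I-P_r)W(t_0)v\|_2=o\big(\|W(t_0)v\|_2\big).\tag{12}$$

**Step 2: growth rates.** Let $X$ solve the linear equation

$$\dot X=\tfrac12(\alpha Z-\psi\otimes\psi+E)X,\qquad X(t_0)=W(t_0).$$

By (3), $M$ solves a Riccati equation. Differentiation verifies the classical solution formula

$$M(t)=X(t)\Big(I+\int_{t_0}^t\kappa X^\dagger X\Big)^{-1}X(t)^\dagger.\tag{13}$$

For $y=Xv$, write $y_+=P_ry$ and $y_-=y-y_+$. Put $J_\eta=\|y_+\|_2^2-\eta\|y_-\|_2^2$ and $n_\pm=\langle\psi,y_\pm\rangle$. The rank-one term contributes to $\dot J_\eta$ the amount

$$-(n_+-\eta n_-)(n_++n_-)\ge-\frac{(1+\eta)^2}{4\eta}\,n_+^2,$$

and $n_+^2\prec\varepsilon^2\|y\|_2^2$. So, for $\eta$ in any fixed compact subset of $(0,\infty)$ and large $D$,

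$$\dot J_\eta\ge\alpha\lambda_rJ_\eta-\varepsilon^{10/9}\|y\|_2^2.\tag{14}$$

Let $\eta(t)$ decrease from a fixed $\eta_0$ at rate $(2+\eta_0)\varepsilon^{10/9}$. Its total change is $o(1)$. If $y\ne0$, then by (14) the derivative of $J_{\eta(t)}$ is positive wherever $J_{\eta(t)}=0$. Hence, if $J_{\eta_0}>0$ at some time, then $J_{\eta_0/2}>0$ at all later times. We use this in two ways.

*Fast directions.* Let $v\in\mathcal S$. By (12), we may take $\eta_0$ arbitrarily large, so $\|y_-\|_2=o(\|y\|_2)$ throughout. Then (14) with $\eta=1$ gives

$$\|y(t)\|_2^2\ge c\,\|y(t')\|_2^2\exp\Big(\lambda_r\int_{t'}^t\alpha\Big),\qquad t_0\le t'\le t .$$

Suppose that $\theta(t)s(x)\ge1+h$ for a fixed $h>0$. Then $\|y(t)\|_2\ge|v|$, and

$$|v|^2+\int_{t_0}^t\kappa\|y\|_2^2\le C\|y(t)\|_2^2/\varepsilon .$$

By (13), for every $\varphi$,

$$\langle\varphi,M\varphi\rangle=\sup_v\Big\{2\langle\varphi,X(t)v\rangle-|v|^2-\int_{t_0}^t\kappa\|Xv\|_2^2\Big\}.$$

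Restricting the supremum to $\mathcal S$ gives $M(t)\succeq c\varepsilon\Pi$, where $\Pi$ projects onto $X(t)\mathcal S$. This space has dimension $\lfloor x'D\rfloor$ and lies within angle $o(1)$ of the range of $P_r$. The constant $c$ does not depend on $x$, $x'$ or $h$.

*Slow directions.* The vectors $v$ with $P_rX(t)v=0$ form a space of codimension at most $r$. For such $v$, we must have $J_{1/2}\le0$ on all of $[t_0,t]$, so $-J_1\ge\|y\|_2^2/3$. Then (14) gives

$$\|y(t)\|_2^2\le|v|^2\exp\big(T[\theta(t)s(x)-1+o(1)]\big).$$

Since $M\preceq XX^\dagger$, if $\theta(t)s(x)\le1-h$ then at most $r$ eigenvalues of $M(t)$ exceed $e^{-hT/2}$.

Apply both conclusions on a finite grid of values of $x$, and then let the mesh and $h$ tend to zero. Because $\|M\|\le C\varepsilon$, discarding $o(D)$ eigenvalues costs $o(1)$ in Hilbert–Schmidt norm. With $A=U^\dagger MU$, we obtain:

- **(a)** $A(t)$ is within $o(1)$ in Frobenius norm of its best approximation of rank $r(t)$.
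- **(b)** $M(t)\succeq c\varepsilon\Pi(t)$ for a projector with $\|\Pi(t)-P_{r(t)}\|_2=o(\sqrt D)$.

Both statements also hold for $t\le t_0$, where $r(t)=0$ and $\|M\|_2=o(1)$.

**Step 3: amplitudes.** We have $\int_0^\infty\|RW\|_2^2\,dt\le C$. So every interval of length $\sqrt T/\varepsilon$ contains a time with $\|RW\|_2^2\le C\varepsilon/\sqrt T$. At such a time, (b) gives $\|R\Pi\|_2=o(1)$.

Insert (3) and multiply by $P$ on the left. The terms in $\psi$ and $E$ are $o(1)$ in Hilbert–Schmidt norm. The remaining operator has norm at most $C\varepsilon$, so we may replace $\Pi$ by $P_r$, where now $r=r(t)$. With $g=\alpha/\kappa\in[c,C]$, this yields

$$\|AI_r-g\Lambda_r\|_F=o(1).$$

Thus $A$ is within $o(1)$ of $g\Lambda_r+A_\perp$, where $A_\perp=(I-I_r)A(I-I_r)$. The first block has $r$ eigenvalues of size at least $c\varepsilon$, and $\|A_\perp\|\le C\varepsilon$. A best rank-$r$ approximation discards one of these $r$ eigenvalues for each eigenvalue of $A_\perp$ that it keeps. Its error is therefore at least $c\|A_\perp\|_F$. By (a), $\|A_\perp\|_F=o(1)$.

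Hence $\|A-g\Lambda_r\|_F=o(1)$. Since $\kappa g=\alpha$, we have $\partial_gF_{\hat x}(0,g)=o(1)$. By convexity and (9),

$$\mathcal L(M)-\mathcal L(0)\le\min_gF_{\hat x}(0,g)+o(1).\tag{15}$$

The loss is decreasing, and $\hat x(\theta(t))$ changes by $o(1)$ over any interval of length $\sqrt T/\varepsilon$. So (15) holds at all times. Lemma 10, applied to the approximation in (a), gives

$$\|M(t)-g(\hat x)Z_{\hat x}\|_2=o(1).\tag{16}$$

Uniformity in $t$ follows by taking subsequences along which $\hat x$ converges. If the limit is $0$, then (16) follows directly from (a) and $\|M\|\le C\varepsilon$.

**Step 4: the clock.** By (16), $\alpha(t)=\bar\alpha(\hat x(\theta(t)))+o(1)$. In the rescaled time $\tau=\varepsilon t/T$ we have $d\theta/d\tau=\alpha$. Therefore

$$\int_0^{\theta(t)}\frac{d\theta'}{\bar\alpha(\hat x(\theta'))}=\tau+o(1).$$

At $\theta=1/s(x)$, the left side equals $\tau(x)$. Hence $\hat x(\theta(t))=x(\tau)+o(1)$. With (16), this proves convergence in $\|\cdot\|_2$ for $\tau\le\tau_{\max}$.

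At $\tau_{\max}$, the loss is within $o(1)$ of its infimum, by (15) and Theorem 3. It cannot increase afterwards. Theorem 3 then gives convergence in $\|\cdot\|_1$, uniformly over $\tau\ge\tau_{\max}$. The last assertion was proved in Lemma 9. ∎

## Appendix E. Proof of Proposition 5

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-4]$ and to $0$ on $[-3,\infty)$. For $B\ge1$ put

$$\pi(y_1,y_2)=\tanh y_1-1-B\chi(y_2).$$

For independent standard Gaussians $y_1,y_2$, let $h_l=\mathbb E\,\partial_l[f(\pi)]$ and $\pi_l=\mathbb E\,\partial_l\pi$. Then

$$h_1\ge\Pr(|y_1|\le1,\ y_2\ge-3)\operatorname{sech}^4(1)>0.1 .$$

Integration by parts gives $h_2=\mathbb E\big[y_2\big(f(\pi)-f(\tanh y_1-1)\big)\big]$. This is positive, increasing in $B$, and at most $2\,\mathbb E[|y_2|1_{y_2<-3}]<0.01$. So we can choose a continuous, strictly decreasing profile $s$ with

$$\int_0^{1/2}s^2=h_1^2,\qquad\int_{1/2}^1s^2=h_2^2,$$

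bounded above and below by positive constants that do not depend on $B$.

Let $C_1$ and $C_2$ be the first and second halves of $\varepsilon\operatorname{diag}(s(k/D))$, padded with zeros and divided by $h_1$ and $h_2$ respectively. Take $G\equiv1$ and

$$\mathrm{PMI}_{ij}=\pi\big(u_i^\top C_1u_j,\ u_i^\top C_2u_j\big).$$

By the proof of Lemma 7, the two arguments converge to independent standard Gaussians. By Lemmas 6 and 8, $M^\star=f(\mathrm{PMI})$ satisfies Setting A with profile $s$. So `word2vec` learns the first half of the features.

The same lemmas expand PMI, which has negative mean and linear part $U\big((\pi_1+o(1))C_1+(\pi_2+o(1))C_2\big)U^\dagger$. Here $\pi_1\le1$, while $\pi_2=B\,\mathbb E|\chi'(y_2)|$. For a large fixed $B$, every eigenvalue in the second block exceeds every eigenvalue in the first by at least $c\varepsilon$. The argument of Lemma 9 then places the top $D/2$ eigenspace of PMI within angle $o(1)$ of the span of the second half of the features.

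Finally, the linear part of $M^\star$ has coefficients $h_l+o(1)$. Multiplying $C_1$ by $1+\eta_D$, with $\eta_D\downarrow0$ slowly enough, keeps its diagonal in decreasing order and changes no limit. The range of $Z_{1/2}$ is then exactly the span of the first half of the features. ∎
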